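# Sparse Principal Component Regression under Arbitrary Linear Mixing of the Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies sparse principal component analysis and regression for an $n\times d$ data matrix $\mathbf X=\Xi\mathbf Z$. The rows of $\mathbf Z$ are i.i.d. and centered, satisfy the Hanson–Wright inequality, and have a covariance matrix $\Sigma$ of rank larger than $n$, with eigenvalues $\lambda_1>\lambda_2\ge\cdots$. The matrix $\Xi$ is invertible, unknown and otherwise arbitrary. A diagonal $\Xi$ covers the centered elliptical model. A general $\Xi$ adds any linear dependence that acts identically on all variables, including unit roots.

First, we show that an $s$-sparse leading eigenvector can be estimated from the row space of $\mathbf X$ at the rate available from $N$ independent Gaussian observations. Here $N$ is an explicit function of $n$ and the spectrum of $\Sigma$, and we require $N(1-\lambda_2/\lambda_1)^2\gtrsim s\log(ed/s)$. If $d\ge2n$ and $\lambda_{\lceil n/2\rceil}/\lambda_{2n}$ is bounded, then $N\asymp n$, so the heavy tails and dependence created by $\Xi$ cost only a constant factor. Secondly, for Gaussian $\mathbf Z$ and worst case $\Xi$, we prove that this rate is minimax optimal for single-spike spectra, and optimal up to a logarithm for every spectrum with $\lambda_2=\cdots=\lambda_s$. We also bound the regression error when the unmixed noise has finite variance, and give a polynomial time estimator under stronger gap and sample size conditions.

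## 1 Introduction

The principal component regression model is $Y=\alpha\mathbf Xu_1+\epsilon$, where $u_1$ is the leading eigenvector of a scatter matrix $\Sigma$. Han and Liu (2013) asked whether the Gaussian rate for a sparse $u_1$ survives in data such as stock returns and brain images. They treated heavy tails through the elliptical model and the multivariate Kendall's tau; see also Han and Liu (2018). Such data are time series as well, and that theory assumes independent observations.

Heavy tails and dependence can be written in one form. Let $\mathbf Z\in\mathbb R^{n\times d}$ have independent $N_d(0,\Sigma)$ rows:

$$\text{(Elliptical model)}\qquad \mathbf X=\operatorname{diag}(\xi_1,\dots,\xi_n)\mathbf Z;$$

$$\text{(Linear mixing model)}\qquad \mathbf X=\Xi\mathbf Z,\quad \Xi\in\mathbb R^{n\times n}\text{ invertible}.\tag{1.1}$$

Han and Liu (2013) allow the $\xi_i$ to depend on $\mathbf Z$. We give the same freedom to the whole matrix $\Xi$.

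The guarantees for dependent data that we know of weaken as the dependence grows. The sparse PCA bound of Wang et al. (2014) for vector autoregressions deteriorates as the norm of the transition matrix approaches one. For a matrix normal sample with row covariance $\Psi$, the rates of Zhou (2014) are governed by the effective sample size $(\operatorname{Tr}\Psi)^2/\|\Psi\|_F^2$. This quantity tends to $3/2$ for a random walk. Indeed, ordinary PCA finds spurious factors in integrated data (Onatski and Wang, 2021).

We show that in Model (1.1) this loss can be avoided in high dimensions. Kendall's tau averages the projectors onto lines. We use instead the single projector $\widehat P$ onto the span of all the observations, which does not depend on $\Xi$. Define $\tau$ and $N$ by

$$\sum_{j=1}^d\frac{\lambda_j}{\lambda_j+\tau}=n,\qquad N:=\sum_{j=1}^d\frac{\lambda_j\tau}{(\lambda_j+\tau)^2}.\tag{1.2}$$

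The paper makes two contributions. First, once $N(1-\lambda_2/\lambda_1)^2\gtrsim s\log(ed/s)$, the leading $s$-sparse eigenvector $\widehat u$ of $\widehat P$ satisfies

$$\sin^2\angle(\widehat u,u_1)\lesssim\frac{\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}\cdot\frac{s\log(ed/s)}{N}\tag{1.3}$$

with high probability, simultaneously for all invertible $\Xi$. This is the rate of Vu and Lei (2012) with $N$ in place of $n$. For $d\ge2n$, we have $N\asymp n$ in factor models with well conditioned noise and for polynomially decaying spectra.

Secondly, we show that $N$ is intrinsic to the problem. Under the same sample size condition we prove a minimax lower bound proportional to $1/N$ for every spectrum.

The main tool is a concentration inequality for $\widehat P$ around $\Sigma(\Sigma+\tau I)^{-1}$. The approximation itself is known. Dereziński et al. (2020) proved it for $\mathbb E\widehat P$ when $\operatorname{Tr}\Sigma/\lambda_1>n$, a condition that excludes strong factors. Related estimates are the anisotropic local laws on regular spectral domains (Knowles and Yin, 2017; Ma and Misiakiewicz, 2026) and the risk formulas of Cheng and Montanari (2024). From the last paper we borrow the idea of adding rows one at a time while moving the regularization parameter so as to obtain an approximate martingale. For (1.3) we need sub-Gaussian deviations at the correct scale in every direction, for an arbitrary spectrum, and we prove this here.

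The row space has other precedents. Its Gaussian law was studied by Chikuse (1990). Jia and Rohe (2015) and Wang and Leng (2016) whiten the rows in sparse regression. Demanet and Hand (2014) recover a sparse vector lying in a given subspace.

## 2 The Benchmark of Independent Observations

We first fix notation. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_0$ for the size of the support of $v$, and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. The symbol $\preceq$ is the positive semidefinite order and $M^+$ is the pseudoinverse. Put

$$t_0:=s\log(ed/s),\qquad \Delta:=\frac{\lambda_1}{\lambda_1-\lambda_2},\qquad \kappa_j:=\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)^2}\quad(j\ge2).$$

Note that $t_0\ge\max\{s,\log(ed)\}$.

For $n$ independent Gaussian observations, the minimax squared error for an $s$-sparse $u_1$ has order $\kappa_2t_0/n$ in the usual parameter range (Vu and Lei, 2012). This is our benchmark.

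The standard robust statistics do not reach it in Model (1.1). Let $z_i$ be the rows of $\mathbf Z$ and take $x_i=iz_1+\varepsilon z_i$. As $\varepsilon\to0$, Kendall's tau, the spatial sign covariance matrix and the trace-normalized sample covariance matrix all converge to $z_1z_1^T/\|z_1\|^2$. The row space is the same for every $\varepsilon>0$.

## 3 Robust Sparse Principal Component Regression under Linear Mixing

### 3.1 Linearly Mixed Observations

Let $z_i=\Sigma^{1/2}g_i$, where $\operatorname{rank}\Sigma>n$. The $g_i$ are i.i.d., centered, with identity covariance, and satisfy the Hanson–Wright inequality

$$\mathbb P\big\{|g^TMg-\operatorname{Tr}M|>K(\sqrt t\,\|M\|_F+t\|M\|)\big\}\le2e^{-t}\tag{3.1}$$

for all symmetric $M$ and all $t>0$. Gaussian vectors satisfy (3.1), as do vectors with independent sub-Gaussian coordinates. Unless stated otherwise, $c,C>0$ depend only on $K$ and may change from line to line.

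We observe $\mathbf X=\Xi\mathbf Z$, where $\Xi$ is invertible, may be random, and may depend on $\mathbf Z$. This covers:

- centered elliptical samples with any positive radial law, such as the Cauchy;
- centered matrix normal samples with any nonsingular row covariance;
- series $x_i=\sum_{j=1}^ia_{ij}\xi_jz_j$ with scalar coefficients and $a_{ii}\xi_i\ne0$, which may have stochastic volatility, long memory, unit roots or explosive roots.

The substantive restriction is that the same $\Xi$ acts on every column.

### 3.2 The Row Space Projector

Let $\widehat P:=\mathbf X^+\mathbf X=\mathbf Z^+\mathbf Z$. It is the projector onto the range of $\mathbf X^T\mathbf X$, so it can be computed from the sample covariance matrix alone. With $\tau$ from (1.2), define

$$\Pi:=\Sigma(\Sigma+\tau I)^{-1},\qquad \Gamma:=\Pi(I-\Pi),\qquad \|v\|_\Gamma^2:=v^T\Gamma v.$$

The eigenvalues of $\Pi$ and $\Gamma$ are $p_j:=\lambda_j/(\lambda_j+\tau)$ and $\gamma_j:=p_j(1-p_j)$, and $N=\operatorname{Tr}\Gamma$. Like the population Kendall's tau, $\Pi$ has the eigenvectors of $\Sigma$ in the same order.

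**Proposition 3.1.** *For every integer $1\le k\le\min(n,d-n)$,*

$$\frac k4\sqrt{\frac{\lambda_{n+k}}{\lambda_{n-k+1}}}\le N\le\min(n,\operatorname{rank}\Sigma-n).$$

Hence $N\asymp n$ whenever $d\ge2n$ and $\lambda_{\lceil n/2\rceil}/\lambda_{2n}$ is bounded. The first $\lceil n/2\rceil-1$ eigenvalues may be arbitrarily large. If $n\ge2$ and $\lambda_2/\lambda_d$ is bounded, then $N\asymp\min(n,d-n)$.

**Theorem 3.2.** *Let $\log(en)\le t\le cN$, and let $W\subset\mathbb R^d$ be a fixed subspace of dimension at most $t$. With probability at least $1-e^{-t}$, the matrix $\mathbf Z$ has rank $n$ and*

$$|u^T(\widehat P-\Pi)v|\le C\sqrt{t/N}\,\|u\|_\Gamma\|v\|_\Gamma\qquad\text{for all }u,v\in W.$$

The error is small both where $\Pi$ is close to $0$ and where it is close to $1$. This lets us resolve large eigenvalues of $\Sigma$, although the corresponding $p_j$ nearly coincide.

### 3.3 Model and Method

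The regression model is

$$\mathbf X=\Xi\mathbf Z,\qquad Y=\mathbf X\beta+\Xi e,\qquad \beta=\alpha u_1,\qquad\|u_1\|_0\le s,\qquad\lambda_1>\lambda_2,\tag{3.2}$$

with $\mathbb E(ee^T\mid\mathbf Z)\preceq\sigma^2I$. The noise $\Xi e$ may share the heavy tails and the dependence of the predictors. The model also allows ordinary independent centered noise of variance $\sigma_0^2$ added to a Gaussian scale mixture, with $\sigma^2=\sigma_0^2\mathbb E\xi^{-2}$. This is finite for every multivariate $t$ law.

The estimator has two steps.

(i) With a fixed rule for breaking ties, compute

$$\widehat u:=\arg\max\{v^T\widehat Pv:\ \|v\|=1,\ \|v\|_0\le s\}.\tag{3.3}$$

(ii) Set $\widehat\alpha:=\widehat u^T\mathbf X^+Y/(\widehat u^T\widehat P\widehat u)$ and $\widehat\beta:=\widehat\alpha\widehat u$. This is least squares on $\mathbf X\widehat u$ with weight matrix $(\mathbf X\mathbf X^T)^{-1}$.

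### 3.4 Theoretical Properties

The sample size condition is, for a sufficiently small $c$,

$$\Delta^2\,s\log(ed/s)\le cN.\tag{3.4}$$

**Theorem 3.3.** *Assume (3.2) and (3.4). There is an event, determined by $\mathbf Z$ and of probability at least $1-Ce^{-t_0}$, on which*

$$\sin^2\angle(\widehat u,u_1)\le C\kappa_2\frac{s\log(ed/s)}N$$

*for every invertible $\Xi$, and*

$$\mathbb E\big(\|\widehat\beta-\beta\|^2\mid\mathbf Z\big)\le\frac CN\Big(\alpha^2\kappa_2\,s\log(ed/s)+\frac{\sigma^2}{\lambda_1}\Big).$$

For $d\ge2n$, each of the two spectral conditions of Han and Liu (2013) implies $N\asymp n$. With $\alpha$ and $\sigma^2/\lambda_1$ bounded, their rate $\sqrt{s\log d/n}$ therefore holds throughout Model (3.2). It needs neither independence nor their restricted consistency assumption on the sample covariance matrix.

For the converse, let the $g_i$ be Gaussian and fix a spectrum $\lambda=(\lambda_1,\dots,\lambda_d)$. Define

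$$\mathcal R(\lambda,s):=\inf_{\widetilde u}\sup_{\Sigma,\Xi}\mathbb E\sin^2\angle(\widetilde u(\mathbf X),u_1).$$

The supremum runs over all $\Sigma$ with spectrum $\lambda$ and $\|u_1\|_0\le s$, and over all invertible $\Xi$, which may depend on $\mathbf Z$.

**Theorem 3.4.** *Let $s\ge2$ and assume (3.4).*

*(i) For every such spectrum,*

$$\frac cN\sum_{j=2}^s\kappa_j\le\mathcal R(\lambda,s).$$

*(ii) If $\lambda_2=\cdots=\lambda_d$, then $N\asymp\min(n,d-n)$ and $\mathcal R(\lambda,s)\ge c\kappa_2\,s\log(ed/s)/N$.*

*In both cases, every estimator incurs an error of the stated order with probability at least $c$ for some admissible $(\Sigma,\Xi)$.*

Thus the rate for $u_1$ in Theorem 3.3 is optimal for single-spike spectra. It is optimal up to $\log(ed/s)$ for every spectrum with $\lambda_2=\cdots=\lambda_s$, and in particular for every spectrum when $s=2$.

The lower bounds concern the worst case $\Xi$, and knowledge of its form can help. If $\Xi$ is lower triangular, the first $m$ rows of $\mathbf X$ again satisfy (1.1). For bounded $\lambda_2/\lambda_d$, the choice $m=\min(n,\lfloor d/2\rfloor)$ gives an effective sample size of order $\min(n,d)$, even when $n\ge d$.

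Problem (3.3) is combinatorial. Following the two-stage scheme of Wang et al. (2014), we can replace it by the relaxation of d'Aspremont et al. (2007) and the iteration of Yuan and Zhang (2013). Compute

$$\widehat M\in\arg\max\Big\{\operatorname{Tr}(\widehat PM):\ M\succeq0,\ \operatorname{Tr}M=1,\ \sum_{i,j}|M_{ij}|\le s\Big\}.$$

Let $\mathcal T_k$ keep the $k$ entries of largest absolute value. Let $v_0$ be the normalized $\mathcal T_k$-truncation of the leading eigenvector of $\widehat M$, and put $v_{m+1}:=\mathcal T_k(\widehat Pv_m)/\|\mathcal T_k(\widehat Pv_m)\|$.

**Theorem 3.5.** *Fix $\varrho<1$ and let constants depend on $K$ and $\varrho$. In Model (3.2), suppose $p_2\le\varrho p_1$ and $N\ge Cs^2\log(ed)$. Take $k=C_1s$ for a suitable integer constant $C_1$. With probability at least $1-1/d$, for every invertible $\Xi$ and every $m$,*

$$\sin\angle(v_m,u_1)\le\Big(\frac{1+\varrho}2\Big)^m+C\sqrt{\frac{\kappa_2\,s\log(ed/s)}N}.$$

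We have $1-p_2/p_1=(1-\lambda_2/\lambda_1)\tau/(\lambda_2+\tau)$, and $\tau\ge\lambda_{2n}$ when $d\ge2n$. So the gap condition holds if $\lambda_2/\lambda_1$ is bounded away from one and $\lambda_2/\lambda_{2n}$ is bounded.

## 4 Proofs

By (3.1), $g$ is sub-Gaussian and $\|g^TMg-\operatorname{Tr}M\|_{\psi_1}\le C\|M\|_F$. We use two standard inequalities.

**Martingale Bernstein inequality.** Suppose martingale differences have conditional $\psi_1$ norms bounded by deterministic numbers $b_k$. With probability at least $1-2e^{-t}$, all their partial sums are at most $C\{(t\sum b_k^2)^{1/2}+t\max b_k\}$ in absolute value.

**Covariance concentration** (Koltchinskii and Lounici, 2017, Theorem 9). Let $\widehat S$ be the empirical second moment matrix of $r$ independent copies of a linear image of $g$ with covariance $S$. For $t\ge1$, with probability at least $1-e^{-t}$,

$$\|\widehat S-S\|\le C\big(\sqrt{\|S\|x}+x\big),\qquad x:=(\operatorname{Tr}S+t\|S\|)/r.\tag{4.1}$$

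Write $f(\theta):=\sum_j\lambda_j/(\lambda_j+\theta)$, $\nu_-:=f(2\tau)$ and $\nu_+:=f(\tau/2)$. Termwise comparison gives

$$n-\nu_-\in[N/2,N],\qquad\nu_+-n\in[N/2,N],\qquad n/2\le\nu_-\le\nu_+\le2n.\tag{4.2}$$

Replacing $\tau$ by any $\tau'\in[\tau,2\tau]$ changes each $\gamma_j$ by a factor between $1/2$ and $2$.

### 4.1 Proof of Proposition 3.1

The upper bound follows by summing $\gamma_j\le\min(p_j,1-p_j)$ over the nonzero eigenvalues.

For the lower bound, put $m:=\sum_{j\le n}(1-p_j)=\sum_{j>n}p_j$. Either $p_j\ge1/2$ for all $j\le n$, or $p_j\le1/2$ for all $j>n$. In both cases $N\ge m/2$. With $a=\lambda_{n-k+1}$ and $b=\lambda_{n+k}$,

$$m\ge k\max\Big\{\frac\tau{a+\tau},\frac b{b+\tau}\Big\}\ge\frac{k\sqrt b}{\sqrt a+\sqrt b}\ge\frac k2\sqrt{\frac ba}.$$

The middle inequality follows by comparing $\tau$ with $\sqrt{ab}$. ∎

### 4.2 Proof of Theorem 3.2

We construct a path from $I-\Pi$ to $I-\widehat P$ that is nearly a martingale. The last steps of this path have almost no regularization. We control them with two auxiliary paths, started from $2\tau$ and $\tau/2$.

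Fix a *level* $\theta>0$, and put $\nu=f(\theta)$ and $A=\Sigma/(\nu\theta)$. Extend $g_1,g_2,\dots$ to an infinite i.i.d. sequence. Let $Q_k$ be the projector onto $\{z_1,\dots,z_k\}^\perp$. For $m\ge0$ set

$$A_k:=Q_kAQ_k,\qquad H_k(m):=Q_k(I+mA_k)^{-1}.$$

Thus $H=H_k(m)$ inverts the compression of $I+mA$ to the range of $Q_k$. It has three properties.

(a) We have $0\preceq H\preceq I$ and $mHAH=H-H^2$. The nonzero eigenvalues of $A^{1/2}HA^{1/2}$ are $\mu/(1+m\mu)$, where $\mu$ ranges over the nonzero eigenvalues of $A_k$. In particular they are at most $\min(1/m,\|A_k\|)$.

(b) For $m\ge1$, $H_k(m-1)-H=H_k(m-1)AH$.

(c) With $y=A^{1/2}g_{k+1}$, $H_{k+1}(m)=H-Hyy^TH/(y^THy)$, where $0/0=0$.

Properties (a) and (b) follow by diagonalizing $A_k$. Property (c) follows by adding the constraint $w\perp y$ to the formula

$$v^THv=\max\{2v^Tw-w^T(I+mA)w:\ Q_kw=w\}.$$

For $0\le k\le\nu$ define

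$$H_k:=H_k(\nu-k),\qquad B_k:=A^{1/2}H_kA^{1/2},\qquad T_k:=\operatorname{Tr}B_k.$$

Then $H_0=\theta(\Sigma+\theta I)^{-1}$ and $T_0=1$.

**Lemma 4.1.** *Let $t\ge\max\{1,\log(e\nu)\}$ and $C_0t\le M\le\nu$, where $C_0$ is a large constant. Put $\ell_k:=\max(\nu-k,M)$. Fix $v\in\mathbb R^d$ and $b\ge0$. Let $k^*$ be the first $k\le\nu$ at which*

$$\|B_k\|\le1/\ell_k\quad\text{and}\quad v^TH_kAH_kv\le b/\ell_k\tag{4.3}$$

*fails, with $k^*=\lfloor\nu\rfloor$ if it never fails. With probability at least $1-Ce^{-t}$, the vectors $z_1,\dots,z_{k^*}$ are linearly independent and, for all $k\le k^*$,*

$$|T_k-1|\le Ct/\ell_k\le1/4,\qquad|v^T(H_k-H_0)v|\le Cb\sqrt{t/M}.$$

*Proof.* We use $\sum_k\ell_k^{-1}\le Ct$ and $\sum_k\ell_k^{-r}\le C_rM^{1-r}$ for $r>1$.

Let $k'$ be the minimum of $k^*$ and the first time that $|T_k-1|>1/4$. This is a stopping time, and all sums below are stopped at $k'$. Condition on $g_1,\dots,g_k$, with $k<k'$. Write $\ell=\ell_k$, $g=g_{k+1}$ and

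$$H'=H_k(\nu-k-1),\quad B'=A^{1/2}H'A^{1/2},\quad T'=\operatorname{Tr}B',\quad q=g^TB'g.$$

By (b), $B'=B_k(I-B_k)^{-1}$. Therefore

$$\|B'\|\le\frac1{\ell-1},\qquad0\le T'-T_k\le\frac C\ell,\qquad\|B'\|_F^2\le\frac C\ell.\tag{4.4}$$

*The trace.* By (c), $T_{k+1}=T'-R$, where $R:=g^TB'^2g/q$. Put $\rho:=\operatorname{Tr}(B'^2)/T'$. Both $R$ and $\rho$ lie in $[0,\|B'\|]$, and

$$R-\rho=\frac{g^T(B'^2-\rho B')g}{T'}+(R-\rho)\Big(1-\frac q{T'}\Big).\tag{4.5}$$

The matrix $B'^2-\rho B'$ has trace zero and Frobenius norm at most $C\ell^{-3/2}$. Also $\|1-q/T'\|_{\psi_1}\le C\ell^{-1/2}$. Using $|R-\rho|\le C/\ell$ on the right of (4.5), we get $\|R-\rho\|_{\psi_1}\le C\ell^{-3/2}$. Taking expectations in (4.5) and applying Cauchy–Schwarz then gives $|\mathbb E(R-\rho)|\le C\ell^{-2}$.

Next, $T'-T_k=\operatorname{Tr}B'^2-\operatorname{Tr}(B'^2B_k)=\rho T_k+O(\ell^{-2})$. Hence

$$T_{k+1}-1=(1+\rho)(T_k-1)-(R-\mathbb ER)+O(\ell^{-2}).$$

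Define $\omega_0=\nu$ and $\omega_{k+1}=(1-1/\ell_k)\omega_k$. Then $\omega_k=\nu-k$ up to the first time that $\nu-k<M$, and at most $M$ steps remain after that time. So $\ell_k/8\le\omega_k\le\ell_k$.

The sequence $D_k:=\omega_k(T_k-1)$ satisfies $D_0=0$ and

$$D_{k+1}=\chi_kD_k+\zeta_k,\qquad\chi_k:=(1-1/\ell_k)(1+\rho).$$

By (4.4), $\chi_k\in[0,1]$. Each $\zeta_k$ is a martingale difference of conditional $\psi_1$ norm at most $C\ell_k^{-1/2}$, plus a term $O(1/\ell_k)$.

In $D_k=\sum_{i<k}\chi_{i+1}\cdots\chi_{k-1}\zeta_i$, the coefficients lie in $[0,1]$ and are nondecreasing in $i$. Summation by parts and Bernstein's inequality give, with probability at least $1-2e^{-t}$,

$$\max_{k\le k'}|D_k|\le2\max_{j\le k'}\Big|\sum_{i<j}\zeta_i\Big|\le Ct.$$

Thus $|T_k-1|\le Ct/\ell_k$ for $k\le k'$. For large $C_0$ this is less than $1/4$, so $k'=k^*$ on this event.

*The quadratic form.* Apply (3.1) with $2t$ and take a union bound over at most $\nu\le e^t$ steps. Together with the trace bound, this shows that, outside a further event of probability $2e^{-t}$,

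$$|q-1|\le C\sqrt{t/\ell_k}\le1/2\qquad\text{for all }k<k'.\tag{4.6}$$

In particular $q>0$, so $Q_kz_{k+1}\ne0$. This proves linear independence.

Put $a_k:=A^{1/2}H'v$. By (b), $A^{1/2}H_kv=(I-B_k)a_k$, so $\|a_k\|^2\le Cb/\ell_k$. By (b) and (c),

$$v^T(H_{k+1}-H_k)v=\big\{\|a_k\|^2-(a_k^Tg)^2\big\}-a_k^TB_ka_k+(a_k^Tg)^2(1-1/q).$$

The first terms are martingale differences with conditional $\psi_1$ norm at most $Cb/\ell_k$. Their partial sums are at most $Cb\sqrt{t/M}$ with probability at least $1-2e^{-t}$. The second terms have total absolute value at most $Cb/M$.

By (4.6), the third terms have total absolute value at most $C\sqrt t\sum_k\ell_k^{-1/2}(a_k^Tg_{k+1})^2$. Center the summands and apply Bernstein's inequality again. With probability at least $1-2e^{-t}$,

$$\sum_k\ell_k^{-1/2}(a_k^Tg_{k+1})^2\le Cb\big(M^{-1/2}+\sqrt t/M+tM^{-3/2}\big)\le CbM^{-1/2}.$$

Adding the three bounds proves the lemma. ∎

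We now prove Theorem 3.2. Doubling $t$, we may assume $t\ge\log(e\nu_+)$. Plain symbols refer to level $\tau$, where $\nu=n$. Superscripts $-$ and $+$ refer to levels $2\tau$ and $\tau/2$. By (4.2), $A^-=a_-A$ and $A^+=a_+A$ with $a_-\in[1/2,1]$ and $a_+\in[1,2]$. Each step below holds with probability at least $1-Ce^{-t}$.

**Step 1: the first condition in (4.3).** Let $\varepsilon\le1/2$ be a small constant, fixed below. We then choose $c$ in the theorem small in terms of $\varepsilon$.

Apply the lemma at level $2\tau$, with $v=0$ and $M=\varepsilon N$. Put $k_0=\lfloor\nu_--\varepsilon N\rfloor$ and $m_0=\nu_--k_0\in[\varepsilon N,2\varepsilon N]$. By (a), condition (4.3) holds up to time $k_0$, so $T^-_{k_0}\le2$. With $H=H^-_{k_0}$, the matrix $S:=H^{1/2}A^-H^{1/2}$ thus has trace at most $2$ and norm at most $1/m_0$.

Condition on the first $k_0$ rows. Apply (4.1) to the next $r=\lfloor N/4\rfloor$ vectors $H^{1/2}(A^-)^{1/2}g_i$. If $\varepsilon$ and $c$ are small enough,

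$$\|\widehat S-S\|\le\frac C{m_0}\Big(\sqrt{\frac{2m_0+t}r}+\frac{2m_0+t}r\Big)\le\frac1{2m_0}.$$

Let $w\perp z_1,\dots,z_{k_0+r}$. Write $w=H^{1/2}x$ with $\|x\|^2=\|w\|^2+m_0w^TA^-w$. Then $x^T\widehat Sx=0$, so $w^TA^-w=x^TSx\le\|x\|^2/(2m_0)$. Rearranging gives $w^TA^-w\le\|w\|^2/m_0$.

By (4.2), $k_0+r\le n-N/4$. So $\|A_k\|\le2/(\varepsilon N)$ for all $k\ge n-N/4$. From now on let $\ell_k=\max(n-k,\varepsilon N/2)$. By (a),

$$\|B_k\|\le1/\ell_k\qquad\text{for all }k\le n.\tag{4.7}$$

**Step 2: the second condition in (4.3).** Fix $v$ and put $h(v):=\min\{v^TH_0^+v,\ v^T(I-H_0^+)v\}$. Apply the lemma at level $\tau/2$, with $M=N/2$ and $b=2h(v)$.

For $k\le n$ we have $\nu_+-k\ge N/2$, so the first condition in (4.3) is automatic. By (a),

$$(\nu_+-k)\,v^TH_k^+A^+H_k^+v\le\min\{v^TH_k^+v,\ v^T(I-H_k^+)v\}\le h(v)+|v^T(H_k^+-H_0^+)v|.$$

For small $c$, the lemma bounds the right side by $2h(v)$ at every $k\le\min(k^*,n)$, including the endpoint. Hence (4.3) cannot first fail at a time $k\le n$. It follows that

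$$v^TH_k^+A^+H_k^+v\le2h(v)/(\nu_+-k)\le2h(v)/\ell_k\qquad(k\le n).$$

Now $H_k^+=Q_k(I+m^+A_k)^{-1}$ with $m^+=a_+(\nu_+-k)\le C\ell_k$. For each eigenvalue $\mu$ of $A_k$, (4.7) gives

$$\frac{1+m^+\mu}{1+(n-k)\mu}\le1+m^+\|B_k\|\le C.$$

Therefore $H_kAH_k\preceq CH_k^+A^+H_k^+$, and $v^TH_kAH_kv\le Ch(v)/\ell_k$.

Split $v=v'+v''$ along the eigenspaces of $\Sigma$ with $\lambda_j>\tau$ and with $\lambda_j\le\tau$. Then

$$h(v')\le v'^T(I-\Pi)v'\le2\|v'\|_\Gamma^2,\qquad h(v'')\le2v''^T\Pi v''\le4\|v''\|_\Gamma^2.$$

Applying the preceding bound to $v'$ and $v''$ separately yields

$$v^TH_kAH_kv\le C\|v\|_\Gamma^2/\ell_k\qquad\text{for all }k\le n.\tag{4.8}$$

**Step 3: conclusion.** Apply the lemma at level $\tau$, with $M=\varepsilon N/2$ and $b=C\|v\|_\Gamma^2$. On the events (4.7) and (4.8) we have $k^*=n$, so $\mathbf Z$ has rank $n$. Since $H_0=I-\Pi$ and $H_n=I-\widehat P$,

$$|v^T(\widehat P-\Pi)v|\le C\sqrt{t/N}\,\|v\|_\Gamma^2$$

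with probability at least $1-Ce^{-t}$.

The matrix $\widehat P-\Pi$ vanishes on $\ker\Gamma=\ker\Sigma$. Modulo this kernel, the $\|\cdot\|_\Gamma$ unit sphere of $W$ has a $1/4$-net with at most $9^t$ points. The norm of a symmetric bilinear form is at most twice the largest absolute value of its quadratic form on such a net. Replace $t$ by a large constant multiple in the last display and take a union bound. ∎

### 4.3 Proof of Theorem 3.3

Put $E=\widehat P-\Pi$. Fix an integer $r$ and let $t_0\le t\le c_rN$. There are at most $e^{rt_0}$ coordinate subspaces of dimension $\min(rs,d)$. Apply Theorem 3.2 to each, with parameter $(r+1)t$. With probability at least $1-e^{-t}$,

$$|u^TEv|\le\delta\|u\|_\Gamma\|v\|_\Gamma\quad\text{if }|\operatorname{supp}u\cup\operatorname{supp}v|\le rs,\qquad\delta:=C_r\sqrt{t/N}.\tag{4.9}$$

*The eigenvector.* Take $r=2$ and $t=t_0$. By (3.4), $\delta\Delta\le1/4$. Neither the angle nor $\widehat\beta$ depends on the sign of $\widehat u$, so write $\widehat u=au_1+w$ with $a\ge0$ and $w\perp u_1$.

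Put $L:=w^T(p_1I-\Pi)w=u_1^T\Pi u_1-\widehat u^T\Pi\widehat u$. By the optimality of $\widehat u$,

$$L\le\widehat u^TE\widehat u-u_1^TEu_1\le\delta\big(\gamma_1\|w\|^2+2\sqrt{\gamma_1}\,\|w\|_\Gamma+\|w\|_\Gamma^2\big).\tag{4.10}$$

Direct calculation gives

$$\rho_1:=\frac{\gamma_1}{p_1-p_2}=\Delta\frac{\lambda_2+\tau}{\lambda_1+\tau},\qquad\frac{\gamma_j}{p_1-p_j}=p_j\frac{\lambda_1+\tau}{\lambda_1-\lambda_j}\le\rho_2:=\Delta\frac{p_2}{p_1}\quad(j\ge2).$$

So $\rho_1,\rho_2\le\Delta$ and $\rho_1\rho_2=\kappa_2$. Moreover $\gamma_1\|w\|^2\le\rho_1L$ and $\|w\|_\Gamma^2\le\rho_2L$.

Inequality (4.10) now gives $L\le L/2+2\delta\sqrt{\gamma_1\rho_2L}$, that is, $L\le16\delta^2\gamma_1\rho_2$. Consequently

$$\|w\|^2\le16\delta^2\kappa_2,\qquad\|w\|_\Gamma^2\le\gamma_1.\tag{4.11}$$

This proves the first claim.

*A bound on the pseudoinverse.* We claim that, with probability at least $1-Ce^{-t_0}$,

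$$\|(\mathbf Z^+)^Tv\|^2\le C\|v\|_\Gamma^2/(\tau N)\qquad\text{for all $s$-sparse }v.\tag{4.12}$$

Append to $\mathbf Z$ the column $\sqrt\tau\,h$, with an independent $h\sim N_n(0,I)$. The standardized rows still satisfy (3.1), with a larger constant, because the new cross term is a product of sub-Gaussian variables. By (4.2), the new value of $\tau$ lies in $[\tau,2\tau]$. Hence $N$ and the original $\gamma_j$ change only by constant factors, and the new coordinate has $p$ at most $1/2$.

Let $\widetilde P$ be the new projector. If $\mathbf Z$ has rank $n$, put $q=\tau h^T(\mathbf Z\mathbf Z^T)^{-1}h$. The Sherman–Morrison formula gives

$$\widetilde P_{d+1,d+1}=\frac q{1+q},\qquad\sum_{j\le d}v_j\widetilde P_{j,d+1}=\frac{\sqrt\tau\,v^T\mathbf Z^+h}{1+q}.$$

Apply (4.9) to the enlarged sample with $t=3t_0$. Outside an event of probability $e^{-t}$, if $\mathbf Z$ has rank $n$ then $q\le3$ and

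$$|v^T\mathbf Z^+h|\le C'\sqrt{t/(\tau N)}\,\|v\|_\Gamma\qquad\text{for all $s$-sparse }v.\tag{4.13}$$

Suppose that $\mathbf Z$ has rank $n$ and violates (4.12) with $C=C'^2$. Given this $\mathbf Z$, inequality (4.13) fails with probability at least $\mathbb P\{|N(0,1)|>\sqrt t\}\ge ce^{-2t/3}$. Such matrices $\mathbf Z$ therefore have probability at most $Ce^{-t/3}=Ce^{-t_0}$. Rank deficiency is controlled by Theorem 3.2, so (4.12) follows.

*The regression coefficient.* When $\mathbf Z$ has rank $n$, we have $\mathbf X^+=\mathbf Z^+\Xi^{-1}$. Therefore

$$\widehat\alpha-\alpha=\frac{\alpha\,\widehat u^T\widehat P(u_1-\widehat u)}{\|\widehat P\widehat u\|^2}+\frac{\widehat u^T\mathbf Z^+e}{\|\widehat P\widehat u\|^2}.$$

Since $\Gamma\preceq p_1I$, inequality (4.9) gives

$$\|\widehat P\widehat u\|^2\ge u_1^T\widehat Pu_1\ge p_1/2,\qquad\|\widehat P(u_1-\widehat u)\|^2\le2p_1\|u_1-\widehat u\|^2.$$

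So the first term is at most $2|\alpha|\|u_1-\widehat u\|$ in absolute value.

The vector $\widehat u$ is a function of $\mathbf Z$, and $\|\widehat u\|_\Gamma^2\le2\gamma_1$ by (4.11). By (4.12), the second term has conditional second moment at most $C\sigma^2\gamma_1/(\tau Np_1^2)=C\sigma^2/(\lambda_1N)$.

The result follows from $\widehat\beta-\beta=(\widehat\alpha-\alpha)\widehat u+\alpha(\widehat u-u_1)$ and $\|\widehat u-u_1\|^2\le2\|w\|^2$. ∎

### 4.4 Proof of Theorem 3.4

Choose $\Xi$ so that $\mathbf X$ is the reduced row echelon form of $\mathbf Z$. Every estimator is then a function of $\widehat P$.

**Part (i), Step 1: two parameters with the same data.** Let $\Lambda=\operatorname{diag}(\lambda)$ and $S=\{1,\dots,s\}$. Take $\Sigma=O\Lambda O^T$, where $O$ is Haar distributed on the block diagonal group $O(s)\times O(d-s)$. Then $u_1=O\mathbf e_1$ is $s$-sparse, where $\mathbf e_1$ is the first coordinate vector. We can write $\widehat P=OP_0O^T$, where $P_0$ is generated under $\Lambda$ and is independent of $O$.

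Let $v$ be a leading unit eigenvector of the block $(P_0)_{SS}$, padded with zeros, and let $\phi=\angle(v,\mathbf e_1)$. We have $P_0v=\mu v+y$, where $y$ is supported outside $S$. Since $P_0^2=P_0$, the space $\operatorname{span}(v,y)$ is invariant under $P_0$.

Let $J$ act as $-I$ on this space and as $I$ on its orthogonal complement. Then $J$ is block diagonal and commutes with $P_0$. The pairs $(OJ,P_0)$ and $(O,P_0)$ therefore have the same law and produce the same $\widehat P$. Their leading eigenvectors satisfy $\sin\angle(O\mathbf e_1,OJ\mathbf e_1)=\sin2\phi$.

The sine of the angle is a metric on lines. So, under this prior, every estimator satisfies

$$\mathbb P\{\sin^2\angle(\widetilde u,u_1)\ge x\}\ge\tfrac12\,\mathbb P\{\sin^2\phi\cos^2\phi\ge x\}\qquad(x>0).\tag{4.14}$$

**Step 2: the block $(P_0)_{SS}$.** Under $\Lambda$, split $\mathbf Z=[Z_1,Z_2]$ after column $s$. By Proposition 3.1, $\operatorname{rank}\Sigma-s\ge n+N-s\ge n$. So $G:=Z_2Z_2^T$ is invertible almost surely.

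With $F:=Z_1^TG^{-1}Z_1$ we have $(P_0)_{SS}=F(I+F)^{-1}$. Thus $v$ is a leading eigenvector of $F$.

Apply Theorem 3.2 to $W=\mathbb R^S$ with $t=s+\log(en)+5$. Put $\delta=C\sqrt{t/N}$, so that $\delta\Delta\le1/16$ by (3.4). With probability at least $1-e^{-t}$, the block $(P_0)_{SS}$ lies between $(\Pi-\delta\Gamma)_{SS}$ and $(\Pi+\delta\Gamma)_{SS}$. The map $x\mapsto x/(1-x)$ is operator monotone on $[0,1)$, and $p_j/(1-p_j)=\lambda_j/\tau$. Hence

$$(1-2\delta)\Lambda_{SS}\preceq\tau F\preceq(1+2\delta)\Lambda_{SS}.\tag{4.15}$$

Next put $\eta:=2\tau(n-\nu_-)\le2\tau N$, and append $m$ independent Gaussian columns of variance $\eta/m$. The new parameter $\tau'$ solves $f(\tau')+\eta/(\tau'+\eta/m)=n$. It lies in $[\tau,2\tau]$, so the new $N$ is at least $N/2$.

As $m\to\infty$, we have $\tau'\to2\tau$, and the new $G$ tends to $G+\eta I$. Apply (4.15) to the enlarged sample and pass to the limit. With probability at least $1-e^{-t}$,

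$$\tau Z_1^T(G+\eta I)^{-1}Z_1\preceq\tfrac58\Lambda_{SS}.$$

Since $\eta G^{-2}\succeq G^{-1}-(G+\eta I)^{-1}$ and $1-2\delta\ge7/8$, this and (4.15) imply

$$\tau^2Z_1^TG^{-2}Z_1\succeq\Lambda_{SS}/(8N).\tag{4.16}$$

**Step 3: a lower bound on $\phi$.** Let $D$ be the block of $\tau F$ indexed by $\{2,\dots,s\}$. Let $\zeta$ be the corresponding part of the first column of $\tau F$. Put $\Lambda'=\operatorname{diag}(\lambda_2,\dots,\lambda_s)$ and $\bar\mu=(1+2\delta)\lambda_1$.

On the event (4.15), the top eigenvalue $\widehat\mu$ of $\tau F$ satisfies $\|D\|<(1-2\delta)\lambda_1\le\widehat\mu\le\bar\mu$. The eigenvector equation gives

$$\tan^2\phi=\|(\widehat\mu I-D)^{-1}\zeta\|^2\ge V:=\|(\bar\mu I-D)^{-1}\zeta\|^2.$$

Also $(1-2\delta)\lambda_1\le\widehat\mu\le(1+2\delta)\{\lambda_1-(\lambda_1-\lambda_2)\sin^2\phi\}$. So $\sin^2\phi\le4\delta\Delta\le1/4$, and $\sin^2\phi\cos^2\phi\ge V/2$.

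Condition on all columns of $\mathbf Z$ except the first. Then $D$ is fixed and $\zeta$ is a centered Gaussian vector. Its covariance is $\lambda_1$ times the $\{2,\dots,s\}$ block of $\tau^2Z_1^TG^{-2}Z_1$. By (4.15) and (4.16), with probability at least $1-2e^{-t}$ the conditioning columns satisfy

$$(1-2\delta)\Lambda'\preceq D\preceq(1+2\delta)\Lambda',\qquad\operatorname{Cov}(\zeta)\succeq\frac{\lambda_1}{8N}\Lambda'\succeq\frac{\lambda_1}{16N}D.$$

In that case the conditional mean of $V$ is at least

$$\frac{\lambda_1}{16N}\operatorname{Tr}\{(\bar\mu I-D)^{-2}D\}\ge\frac cN\sum_{j=2}^s\kappa_j.$$

Here we used that $x/(\bar\mu-x)^2$ is increasing and that $\bar\mu-(1-2\delta)\lambda_j\le2(\lambda_1-\lambda_j)$.

A positive semidefinite Gaussian quadratic form satisfies $\mathbb EV^2\le3(\mathbb EV)^2$. By the Paley–Zygmund inequality, $V$ exceeds half its conditional mean with conditional probability at least $1/12$. Thus $\sin^2\phi\cos^2\phi\ge cN^{-1}\sum_{j=2}^s\kappa_j$ with probability at least $(1-2e^{-t})/12-e^{-t}\ge1/20$. Together with (4.14), this proves (i).

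**Part (ii).** Proposition 3.1 gives $N\asymp n':=\min(n,d-n)$. Let $\Sigma_u=\lambda_2I+(\lambda_1-\lambda_2)uu^T$.

The row space is $\Sigma_u^{1/2}V_0$, where $V_0$ is a uniformly distributed $n$-dimensional subspace. Its orthogonal complement is $\Sigma_u^{-1/2}V_0^\perp$. So it can be generated either from $n$ samples of $N_d(0,\Sigma_u)$ or from $d-n$ samples of $N_d(0,\Sigma_u^{-1})$.

In both families, the one-sample Kullback–Leibler divergence between $u$ and $u'$ is $\sin^2\angle(u,u')/(2\kappa_2)$. By data processing, the divergence between the laws of the row space is at most $n'\sin^2\angle(u,u')/(2\kappa_2)$.

By (3.4), $s/d$ is small and $d$ is large. The constant weight Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) gives at least $e^{ct_0}$ unit vectors $w\in\mathbb R^{d-1}$ that are $(s-1)$-sparse and have pairwise inner products in $[0,3/4]$.

Take $u=(\sqrt{1-\varepsilon^2},\varepsilon w)$ with $\varepsilon^2=c'\kappa_2t_0/n'\le1/4$. The pairwise squared sines lie in $[\varepsilon^2/4,2\varepsilon^2]$, and the divergences are at most $c't_0$. For small $c'$, Fano's inequality gives a squared error of at least $\varepsilon^2/16$ with probability at least $1/2$. ∎

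### 4.5 Proof of Theorem 3.5

*Initialization.* Apply Theorem 3.2 to each coordinate plane with $t=3\log(ed)$. Since $\Gamma\preceq p_1I$, we get $\max_{i,j}|E_{ij}|\le Cp_1\sqrt{\log(ed)/N}$ with probability at least $1-1/(ed)$. The matrix $u_1u_1^T$ is feasible, so

$$(p_1-p_2)(1-u_1^T\widehat Mu_1)\le\operatorname{Tr}\{\Pi(u_1u_1^T-\widehat M)\}\le2s\max_{i,j}|E_{ij}|.$$

Hence $u_1^T\widehat Mu_1\ge1-\varepsilon$, where $\varepsilon$ is as small as we wish if $N/(s^2\log(ed))$ is large. An additive optimization error $cn/d\le cp_1$ does not affect this conclusion.

All eigenvalues of $\widehat M$ but the first are then at most $\varepsilon$. So the leading eigenvector of $\widehat M$ has squared sine at most $2\varepsilon$ with $u_1$.

*Truncation.* If $x$ is $s$-sparse, then for every $y$,

$$\|\mathcal T_k(y)-x\|\le\vartheta\|y-x\|,\qquad\vartheta:=1+\sqrt{s/(k-s)}.\tag{4.17}$$

This is trivial for $k\ge d$. Otherwise, let $I$ be the retained set and $S=\operatorname{supp}x$. Then $\mathcal T_k(y)-x=(y-x)_{I\cup S}-y_{S\setminus I}$, and $\|y_{S\setminus I}\|\le\sqrt{s/(k-s)}\,\|y_{I\setminus S}\|$. This proves (4.17). In particular, $\sin\angle(v_0,u_1)$ is at most any prescribed constant $\varepsilon_0$.

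*Iteration.* Work on the event (4.9) with $r=2C_1+1$ and $t=t_0$. It fails with probability at most $1/(ed)$. Write $v_m=au_1+w$ with $a>0$, $w\perp u_1$ and $\|w\|\le\varepsilon_0$.

Let $y$ be the restriction of $\widehat Pv_m$ to the union of $\operatorname{supp}u_1$ and the next retained set. Write $y=bu_1+y_\perp$ with $y_\perp\perp u_1$. On $u_1^\perp$ we have $\Gamma\preceq\Pi\preceq p_2I$, so (4.9) gives

$$b\ge(a-\delta)p_1,\qquad\|y_\perp\|\le(1+\delta)p_2\|w\|+\delta\sqrt{p_2\gamma_1}.$$

Also $p_2\gamma_1/p_1^2=p_2\tau/\lambda_1\le\lambda_2/\lambda_1$. By (4.17) with $x=bu_1$,

$$\sin\angle(v_{m+1},u_1)\le\frac{\vartheta\|y_\perp\|}b\le\frac{\vartheta}{a-\delta}\Big\{(1+\delta)\varrho\|w\|+\delta\sqrt{\lambda_2/\lambda_1}\Big\}.$$

Choose $C_1$ large, then $\varepsilon_0$ small, and then the constant in the sample size condition large. The right side becomes at most $\frac{1+\varrho}2\|w\|+C\delta\sqrt{\lambda_2/\lambda_1}\le\varepsilon_0$. Induction on $m$ and the inequality $\lambda_2/\lambda_1\le\kappa_2$ complete the proof. ∎
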